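\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf A Scalar Convergence Proof for Gain-Based Scheduling
of Learning Tasks over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that trains a model over a network can save communication by
withholding every update that lowers the loss by less than a threshold.
For linear regression, Gatsis proved that this rule approaches a
neighborhood of the optimum at a geometric rate. This paper derives the
same bound, with the same constants, from one chain of scalar
inequalities. The gradient noise need only be orthogonal to the current
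error and have bounded second moments. The same chain handles any number
of agents, without the four-case expansion, correlation inequality and
independence used in the known two-agent proof.
\end{abstract}

\section{Introduction}

When a model is kept at a server and the data arrive at remote devices,
each training step costs a transmission. Federated learning therefore
seeks to make messages shorter~\cite{konecny} or less frequent. Methods
of the second kind include lazily aggregated gradients~\cite{lag},
censored stochastic gradients~\cite{censored}, and event-triggered
exchanges between peers~\cite{sparq,gossip}.

Gatsis~\cite{gatsis1} proposed to transmit a stochastic gradient only
when it would lower the loss by at least a given amount. The main result
of that work, \cite[Theorem~1]{gatsis1}, bounds the expected loss of
linear regression after any number of iterations. It was later extended
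to two agents~\cite{gatsis2} and adapted to value function
approximation~\cite{gatsis3}. Both extensions have longer proofs, and
the original proof is the simplest we know of.

This paper asks how little is needed to obtain the guarantee. We work
along the principal axes of the data and track only unconditional second
moments. The whole calculation then reduces to the identity
$\E(a-b)^2=\E a^2+\E b^2$ for real random variables with $\E ab=0$. For
several agents we add one observation: discarding the largest numbers in
a list cannot raise its average.

Our methodology has familiar sources. The comparison between the
scheduled step and the plain gradient step is taken from~\cite{gatsis1}.
Studying gradient noise along principal axes is classical in adaptive
filtering~\cite{widrow}. Ranking updates by the descent they produce,
and averaging the best, is used by Xie, Koyejo and Gupta~\cite{zeno} for
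fault tolerance.

The extent of the simplification should be stated plainly. For a single
agent the original proof is already short. Ours is shorter and more
elementary, but it follows the same Lyapunov strategy. For several
agents the argument changes, and most of the earlier proof becomes
unnecessary.

Section~\ref{sec:setup} describes the model, and
Section~\ref{sec:analysis} gives the proofs and compares them with
earlier ones. Section~\ref{sec:numerical} shows on an exactly solvable
instance that the constants are sharp.

\section{Problem Setup}\label{sec:setup}

\subsection{Model for the learning task}

Let $(x,y)\in\mathbb{R}^n\times\mathbb{R}$ be a random pair with finite
second moments. The task is
\begin{equation}\label{eq:problem}
\min_w\; J(w)=\tfrac12\,\E(y-x^Tw)^2 .
\end{equation}
Write $H=\E xx^T$, with eigenvalues $h_1,\dots,h_n\ge0$. A minimizer
$w^*$ satisfies $Hw^*=\E xy$, so expanding the square gives
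\begin{equation}\label{eq:quadratic}
\begin{aligned}
J(w)-J(w^*)&=\tfrac12(w-w^*)^TH(w-w^*),\\
\nabla J(w)&=H(w-w^*).
\end{aligned}
\end{equation}
The server starts from a fixed vector $w_0$. At iteration $k$ it holds
$w_k$, and an agent computes a random estimate $g_k$ of $\nabla J(w_k)$.
We denote the error and the noise by
\[
e_k=w_k-w^*,\qquad \xi_k=g_k-\nabla J(w_k).
\]

\subsection{Scheduling problem for a single agent}

Fix a stepsize $\epsilon>0$ and a threshold $\lambda>0$. The rule
of~\cite{gatsis1} is
\begin{equation}\label{eq:rule}
w_{k+1}=\begin{cases}
w_k-\epsilon g_k&\text{if }J(w_k-\epsilon g_k)\le J(w_k)-\lambda,\\
w_k&\text{otherwise.}
\end{cases}
\end{equation}

In~\cite{gatsis1} the estimate $g_k$ is drawn afresh at each iteration
and, given $w_k$, has mean $\nabla J(w_k)$ and covariance $G$. Averaging
over $w_k$ shows that this implies
\begin{equation}\label{eq:noise}
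\E\,\xi_k\xi_k^T\preceq G,\qquad \E\,\xi_ke_k^T=0
\qquad\text{for all }k.
\end{equation}
We assume only \eqref{eq:noise}. Since
$\|e_{k+1}\|\le(1+\epsilon\|H\|)\|e_k\|+\epsilon\|\xi_k\|$, every $e_k$
is square integrable, and all expectations in this paper are finite.

\subsection{Scheduling problem for multiple agents}

With $m$ agents, agent $j$ computes an estimate $g_k^j$ and a candidate
$v_k^j=w_k-\epsilon g_k^j$. The agents that transmit are those in
\[
S_k=\{j:\ J(v_k^j)\le J(w_k)-\lambda\},
\]
and the server sets
\begin{equation}\label{eq:rule_multi}
w_{k+1}=\begin{cases}
|S_k|^{-1}\sum_{j\in S_k}v_k^j&\text{if }S_k\neq\emptyset,\\
w_k&\text{otherwise.}
\end{cases}
\end{equation}
This is \eqref{eq:rule} for $m=1$ and the rule of~\cite{gatsis2} for
$m=2$. Square integrability follows as before, with
$\max_j\|g_k^j-\nabla J(w_k)\|$ in place of $\|\xi_k\|$.

\section{Proposed analysis}\label{sec:analysis}

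\subsection{Scheduling a single agent}

Withholding an update forfeits at most $\lambda$, and the update itself
acts on each principal axis separately. These two facts give the main
theorem of~\cite{gatsis1}.

\begin{thm}[Convergence]\label{thm:single}
Apply the rule \eqref{eq:rule} to the problem \eqref{eq:problem}, with
noise satisfying \eqref{eq:noise}. Put $\Sigma_x=H/2$ and
$\rho=\max_i(1-\epsilon h_i)^2$. Then for every $N\ge0$,
\begin{multline}\label{eq:main}
\E J(w_N)\le\rho^NJ(w_0)\\
+(1-\rho^N)\left[J(w^*)
+\frac{\lambda+\epsilon^2\Tr(\Sigma_xG)}{1-\rho}\right],
\end{multline}
where $(1-\rho^N)/(1-\rho)$ is read as $N$ if $\rho=1$.
\end{thm}

\begin{proof}
Use orthonormal coordinates in which $H$ is diagonal, and let
$u_k=\E J(w_k)-J(w^*)=\sum_i\frac{h_i}2\E e_{k,i}^2$. Coordinate $i$ of
$w_k-\epsilon g_k-w^*$ is $(1-\epsilon h_i)e_{k,i}-\epsilon\xi_{k,i}$,
and \eqref{eq:noise} gives $\E e_{k,i}\xi_{k,i}=0$ and
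$\E\xi_{k,i}^2\le G_{ii}$. A step is withheld only if it would lower $J$
by less than $\lambda$, so
\begin{align}
u_{k+1}-\lambda
&\le\E J(w_k-\epsilon g_k)-J(w^*)\notag\\
&=\sum_i\frac{h_i}2\Big[(1-\epsilon h_i)^2\,\E e_{k,i}^2
+\epsilon^2\,\E\xi_{k,i}^2\Big]\notag\\
&\le\rho u_k+\epsilon^2\Tr(\Sigma_xG).\label{eq:chain}
\end{align}
By induction,
$u_N\le\rho^Nu_0+\big(\lambda+\epsilon^2\Tr(\Sigma_xG)\big)
\sum_{k=0}^{N-1}\rho^k$, which is \eqref{eq:main}.
\end{proof}

The proof puts no condition on the stepsize or on the rank of $H$. When
$H$ is positive definite and $\epsilon<2/\max_ih_i$, we have $\rho<1$,
and the bound on the excess loss $u_N$ tends geometrically to
\begin{equation}\label{eq:floor}
c=\frac{\lambda+\epsilon^2\Tr(\Sigma_xG)}{1-\rho}.
\end{equation}

\begin{remark}[Minibatch gradients]
If $g_k$ averages $x(x^Tw_k-y)$ over a fresh batch of fixed size, its
covariance depends on $w_k$. It is suggested in~\cite[Remark~1]{gatsis1}
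that one assume a uniform bound. Such a bound is automatic when $H$ is
positive definite and $(x,y)$ has finite fourth moments. Indeed,
\eqref{eq:rule} keeps the iterates in the compact set
$\{w:J(w)\le J(w_0)\}$, and the entries of the covariance are
polynomials in $w_k$. So \eqref{eq:noise} holds with $G$ a large enough
multiple of the identity.
\end{remark}

\subsection{Scheduling multiple agents}

The server in \eqref{eq:rule_multi} averages over a set that depends on
the gradients. We do not need to analyze this dependence, because the
set always consists of the best candidates.

\begin{thm}[Multiple agents]\label{thm:multi}
Apply the rule \eqref{eq:rule_multi} to the problem \eqref{eq:problem}.
Suppose the noise of each agent satisfies \eqref{eq:noise}, with
arbitrary dependence between agents. Let
$p_k=\mathbb{P}(S_k=\emptyset)$ and $u_k=\E J(w_k)-J(w^*)$. With
$\Sigma_x$ and $\rho$ as above, for every $N\ge0$,
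\begin{equation}\label{eq:multi}
u_N\le\rho^Nu_0+\sum_{k=0}^{N-1}\rho^{N-1-k}
\big[\lambda p_k+\epsilon^2\Tr(\Sigma_xG)\big].
\end{equation}
In particular \eqref{eq:main} holds for every $m$.
\end{thm}

\begin{proof}
For every realization of the gradients,
\begin{equation}\label{eq:pathwise}
J(w_{k+1})\le\frac1m\sum_{j=1}^mJ(v_k^j)
+\lambda\,\mathbf{1}\{S_k=\emptyset\}.
\end{equation}
Indeed, if $S_k$ is empty, then $J(w_{k+1})=J(w_k)<J(v_k^j)+\lambda$ for
all $j$. Otherwise convexity bounds $J(w_{k+1})$ by the average of
$J(v_k^j)$ over $S_k$. These are the $|S_k|$ smallest of the $m$ values,
so their average is at most the full average.

The last two steps of \eqref{eq:chain} use only \eqref{eq:quadratic} and
\eqref{eq:noise}, so they apply to each $v_k^j$. Taking expectations in
\eqref{eq:pathwise} therefore gives
\begin{equation}\label{eq:recursion}
u_{k+1}\le\rho u_k+\epsilon^2\Tr(\Sigma_xG)+\lambda p_k,
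\end{equation}
and \eqref{eq:multi} follows by induction.
\end{proof}

Thus the threshold is charged only for rounds in which every agent is
silent.

\subsection{Other proofs in the literature}

The proof in~\cite{gatsis1} begins with the same comparison as
\eqref{eq:chain}. It then conditions on $w_k$, applies the formula for
the mean of a quadratic form in a random vector, and quotes the matrix
inequality
\[
(I-2\epsilon\Sigma_x)^T\Sigma_x(I-2\epsilon\Sigma_x)\preceq\rho\Sigma_x .
\]
Finally it rearranges terms, removes the conditioning and iterates. Our
proof quotes neither matrix fact. One scalar expansion does the work of
both, and the rate $\rho$ and the trace are read off term by term.
Conditioning enters only in checking that the noise model
of~\cite{gatsis1} is a special case of \eqref{eq:noise}.

The proof in~\cite{gatsis2} expands $J(w_{k+1})$ over the four
transmission patterns of two agents, as does the one in~\cite{gatsis3}.
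It regroups the terms and factors their expectations using independence
and symmetry of the agents. It then needs a correlation inequality
between the decision to transmit and the loss of the candidate, which is
proved in an appendix. The deterministic inequality \eqref{eq:pathwise}
replaces all of these steps.

Our conclusion is also at least as strong. The proof in~\cite{gatsis2}
ends with \eqref{eq:recursion}, but with $p_k$ replaced by the
probability that one given agent is silent, which is at least
$p_k$.\footnote{We compare with that recursion. The theorem displayed in
the arXiv version of~\cite{gatsis2} weights these probabilities by
$\rho^{N-\ell}$ for $0\le\ell\le N$, whereas iterating the recursion
gives $\rho^{N-1-\ell}$ for $0\le\ell<N$.}

\section{Numerical example}\label{sec:numerical}

We check by exact calculation that the short proof gives nothing away in
the worst case. Take one agent, with $H=\diag(3,1)$ and $\epsilon=0.1$
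as in the experiments of~\cite{gatsis1}, so that $\rho=0.81$. Let
$\lambda=0.13$ and $e_0=(0,r)^T$, so that $u_0=r^2/2$.

\subsection{Sharpness of the limiting error}

Let $\xi_k=(\pm2,0)^T$ with independent fair signs. Then $G=\diag(4,0)$
and $\epsilon^2\Tr(\Sigma_xG)=0.06$, so $c=1$ in \eqref{eq:floor}. For
either sign, a step from $w_0$ has excess loss $0.81u_0+0.06$, and so
lowers $J$ by $0.19u_0-0.06$. If $u_0<1$, this is less than $\lambda$.
Nothing is ever transmitted, and $u_N=u_0$ for all $N$. The two sides of
\eqref{eq:main} differ by $(1-0.81^N)(1-u_0)$, which tends to zero as
$u_0\uparrow1$. Hence $c$ cannot be replaced by a smaller constant for
any $N\ge1$.

\subsection{Sharpness of the rate}

Now let $\xi_k=0$. If $0.19\cdot0.81^{N-1}u_0\ge\lambda$, the first $N$
steps are all transmitted and $u_N=0.81^Nu_0$. Letting $u_0\to\infty$
shows that the coefficient $\rho^N$ of the initial excess loss cannot be
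lowered.

\section{Concluding remarks}

The convergence guarantee for gain-based scheduling follows, with sharp
constants, from the scalar chain \eqref{eq:chain}. One deterministic
inequality extends it to any number of dependent agents.

Like the theorem of~\cite{gatsis1}, these results concern the rule that
evaluates the true loss. They do not cover the practical variant
in~\cite{gatsis1}, which estimates the gain from the same batch that
produced the gradient.

\end{document}
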